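# IMPROVING ON THE MINIMUM RISK EQUIVARIANT ESTIMATOR OF A LOCATION PARAMETER IN AN INTERVAL OR A HALF-INTERVAL: ARBITRARY DENSITIES AND BOWL-SHAPED LOSSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A location parameter $\theta$, restricted to an interval or a half-interval $\Theta$, is estimated under loss $\rho(d-\theta)$. We prove that the Bayes estimator $\delta_U$ for the uniform prior on $\Theta$ (the smallest one, in case of ties) is nowhere on $\Theta$ worse than the minimum risk equivariant (MRE) estimator. This holds for every density, every sample size and every lower semicontinuous bowl-shaped $\rho$ for which the two estimators exist. Earlier general results need a convex loss or a monotone likelihood ratio. Among continuous losses that vanish only at $0$ and tend to their supremum at infinity, we show that bowl shape is necessary for this guarantee on a half-interval, and that for strictly bowl-shaped $\rho$ the set $\Theta$ must be an interval up to a null set. On a half-interval, $\delta_U$ is minimax. It is admissible if both estimators are unique and one extra moment is finite, and the order of this moment cannot be lowered.

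*Key words and phrases:* Constrained parameter space, location family, bowl-shaped loss, dominating estimators, minimax estimation, admissibility.

## 1. Introduction

Let $X=\theta+Z$, where $Z$ has a known Lebesgue density $f$, and let $\theta$ be estimated under loss $\rho(d-\theta)$. The MRE estimator is $\delta_0(X)=X+c_0$, where $c_0$ minimizes $E\rho(Z+c)$. It has constant risk $R_0$ and is generalized Bayes for Lebesgue measure. When $\theta$ is known to lie in a set $\Theta$, one may truncate this prior to $\Theta$ and ask whether the resulting Bayes estimator $\delta_U$ satisfies

$$R(\theta,\delta_U)\le R_0\qquad\text{for all }\theta\in\Theta. \tag{1.1}$$

For $\Theta=[a,\infty)$, this was proved by Katz (1961) for the normal model with squared error, and by Farrell (1964) for general $f$ and strictly convex $\rho$; see also Kubokawa (2004). Compact intervals were treated under squared error by Gatsonis *et al.* (1987) and Kubokawa (2005). Hartigan (2004) obtained (1.1) for a multivariate normal mean in a convex set, again under squared error.

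The most general univariate results known to us are those of Marchand and Strawderman (2005), who used the integral expression of risk difference (*IERD*) method of Kubokawa (1994). They cover intervals and half-intervals in three situations: (A) an absolutely continuous, strictly bowl-shaped loss with a strict monotone likelihood ratio (MLR); (B) a strictly convex loss; (C) a convex loss with a positive density. In a location family MLR means log-concavity. Thus no non-convex loss is covered when the errors are heavy-tailed or multimodal. For one Cauchy observation nothing is covered, since every non-zero convex loss has infinite risk.

We show in Sections 3 and 5 that no condition on $f$ is needed, and that $\rho$ need only be lower semicontinuous and bowl-shaped. Subject to the existence of the estimators, (1.1) then holds for any sample size. We also give classes of improved estimators and conditions for strict inequality. Section 6 shows that, for continuous losses which vanish only at $0$ and tend to their supremum at infinity, this is the limit of the phenomenon. On a half-interval, (1.1) holds for all $f$ *only if* $\rho$ is bowl-shaped. For strictly bowl-shaped $\rho$, it holds for all $f$ *only if* $\Theta$ is an interval up to a null set.

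Marchand and Strawderman (2005) left the admissibility of $\delta_U$ on $[a,\infty)$ open. Farrell (1964) had dealt with squared error, and Berger (1976) dealt with smooth priors and smooth strictly convex losses. In Section 4 we prove admissibility for bowl-shaped losses, under uniqueness assumptions and a moment condition of the kind used by Brown (1966) for the unrestricted problem. An example shows that the order of the moment is sharp.

Our argument avoids $\rho'$ and the first order equation for $\delta_U$, and combines two known ideas. The first is that the difference of two translates of a bowl-shaped loss changes sign once. This belongs to the theory of monotone decision problems (Karlin and Rubin (1956); see also Milgrom and Shannon (1994)). Jafari Jozani *et al.* (2012, Lemma 5) used it to prove the monotonicity of a Bayes correction under concave power losses with unknown scale, and Lemma 2.2 below is in the same spirit. The second is the "be-the-leader" inequality of sequential prediction (Hannan (1957), Kalai and Vempala (2005)). Its continuous version, Lemma 2.3, serves as a derivative-free substitute for the *IERD* method.

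## 2. Preliminaries and notations

DEFINITION 2.1. A function $\rho:\mathbb R\to[0,\infty)$ is *bowl-shaped* if it is lower semicontinuous, $\rho(0)=0$, and it is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. It is *strictly bowl-shaped* if both monotonicities are strict.

Until Section 6, $\rho$ is bowl-shaped. It is then locally bounded and has at most countably many discontinuities. For strict inequalities we shall sometimes assume:

**(S)** $\rho$ is strictly bowl-shaped and $f>0$ almost everywhere.

For a Borel set $B$ and $-\infty<t\le\infty$, put

$$L(B,k)=\int_B\rho(u+k)f(u)\,du,\qquad L(t,k)=L((-\infty,t),k),\qquad r(k)=L(\infty,k),$$

and set $r(\pm\infty)=\rho(\pm\infty)$. We assume that an MRE estimator exists, that is, $r$ has a finite minimum $R_0=r(c_0)$ on $\mathbb R$. The minimizer need not be unique. Two elementary facts will be used.

**(F1)** If $L(t,k)$ is finite for one real $t$, it is finite for all real $t$. If this holds for $k_1<k_2$, then $L$ is jointly continuous on $\mathbb R\times[k_1,k_2]$. This follows by dominated convergence, with majorant $\rho(u+k_1)+\rho(u+k_2)$.

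**(F2)** By Fatou's lemma, $L(B,\cdot)$ is lower semicontinuous, and if $t_j\to\infty$ and $k_j\to k\in[-\infty,\infty]$, then

$$\liminf_j L([-t_j,t_j],k_j)\ge r(k)\ge R_0 .$$

For the last inequality at $k=\infty$, note that if $\rho(\infty)<\infty$, then $r(k)\to\rho(\infty)$ by dominated convergence, with majorant $\rho(\infty)+\rho(u+c_0)$. The case $k=-\infty$ is symmetric. In particular, $\inf_kL([-t,t],k)\uparrow R_0$ as $t\uparrow\infty$.

Let $\Theta=[a,b]$ or $\Theta=[a,\infty)$; in the second case put $b=\infty$. Upper bounds are handled by reflection. Under the uniform prior on $\Theta$, the posterior loss of the estimate $x+k$ is proportional to $L(x-\Theta,k)$. Projecting an estimate onto $\Theta$ does not increase this quantity. Whenever we speak of $\delta_U$, we assume that the minimum is attained for each $x$. By lower semicontinuity and Fatou's lemma, this is automatic if $b<\infty$ or $\rho(\infty)=\sup\rho$. We define

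$$\delta_U(x)=x+c_U(x)$$

to be the smallest minimizer in $\Theta$.

LEMMA 2.1. *Let $k<k'$ and $D(u)=\rho(u+k')-\rho(u+k)$.*

(a) *There is $u^*\in[-k',-k]$ such that $D\le0$ on $(-\infty,u^*)$ and $D\ge0$ on $(u^*,\infty)$. Both inequalities are strict if $\rho$ is strictly bowl-shaped.*

(b) *If $s<t\le\infty$, $L(t,k')<\infty$ and $L(t,k')\le L(t,k)$, then $L(s,k')\le L(s,k)$. Under* (S) *the last inequality is strict.*

PROOF. (a) We have $D\le0$ on $(-\infty,-k']$ and $D\ge0$ on $[-k,\infty)$. On $[-k',-k]$, the term $\rho(u+k')$ is nondecreasing and $\rho(u+k)$ is nonincreasing, so $D$ is nondecreasing. All three statements are strict for strictly bowl-shaped $\rho$.

(b) If $s\le u^*$, integrate $D\le0$. If $s>u^*$, then $L((s,t),k)\le L((s,t),k')<\infty$, and we subtract this from the hypothesis. Under (S), both comparisons are strict. ∎

Taking $t=\infty$ and $k'=c_0$ gives

$$L(s,c_0)\le L(s,k)\qquad\text{for all } s\in\mathbb R,\ k\le c_0. \tag{2.1}$$

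LEMMA 2.2. *The function $c_U$ is nonincreasing. Under* (S), *the Bayes estimate is unique for all but countably many $x$.*

PROOF. Let $x<x'$, $W=x-\Theta$ and $W'=x'-\Theta$. Suppose that $x+k$ and $x'+k'$ are Bayes estimates at $x$ and $x'$, both in $\Theta$, with $k<k'$. On $W\setminus W'$ we have $u<x'-b\le-k'$, so $D\le0$. On $W'\setminus W$ we have $u>x-a\ge-k$, so $D\ge0$. Since $L(W,k)$ and $L(W',k')$ are at most $R_0$, it follows that $Df$ is integrable on $W\cup W'$, and

$$0\le\int_WDf\le\int_{W'}Df\le0. \tag{2.2}$$

The outer inequalities express the optimality of $k$ and $k'$. Hence $x'+k$ is also a Bayes estimate at $x'$. It lies in $\Theta$ because $x+k<x'+k<x'+k'$. Thus $k'\ne c_U(x')$, which proves monotonicity.

Under (S), projection strictly improves any estimate outside $\Theta$, so all Bayes estimates lie in $\Theta$. Also, the middle inequality in (2.2) is strict, so $k<k'$ is impossible. The intervals spanned by the optimal corrections at different $x$ therefore have disjoint interiors, and only countably many of them are nondegenerate. ∎

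LEMMA 2.3. *Let $g$ be nonincreasing on a compact interval $[s,t]$, let $A$ be a Borel set disjoint from $(s,t]$, and put $A_u=A\cup(s,u]$. If $L(A_u,g(u))\le L(A_u,g(v))$ whenever $s\le u<v\le t$, then*

$$L(A,g(s))+\int_s^t\rho(u+g(u))f(u)\,du\le L(A_t,g(t)).$$

PROOF. For a partition $s=t_0<\dots<t_m=t$, the hypothesis gives

$$L(A_{t_{j-1}},g(t_{j-1}))+L((t_{j-1},t_j],g(t_j))\le L(A_{t_j},g(t_j)).$$

Chaining these inequalities proves the assertion with $g$ replaced, inside the integral, by the step function equal to $g(t_j)$ on $(t_{j-1},t_j]$. As the mesh tends to $0$, the step functions converge to $g$ outside a countable set. Lower semicontinuity of $\rho$ and Fatou's lemma complete the proof. ∎

## 3. Main dominance results for the parameter space $\Theta=[a,\infty)$

THEOREM 3.1. *Let $f$ be any density and $\rho$ any bowl-shaped loss for which $\delta_0$ exists. Let $\delta(x)=x+c(x)$, where $c:\mathbb R\to\mathbb R$ is nonincreasing and*

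$$L(x-a,c(x))\le\min\{R_0,\ L(x-a,c(x'))\}\qquad\text{for all }x<x'. \tag{3.1}$$

(a) *Then $R(\theta,\delta)\le R_0$ for all $\theta\ge a$.*

(b) *If* (S) *holds and $c$ is not constant, then $R(\theta,\delta)<R_0$ for all $\theta>a$.*

PROOF. (a) Fix $\theta\ge a$ and put $\eta=\theta-a$, $g(u)=c(u+\theta)$ and $e(u)=u+g(u)$. Then $R(\theta,\delta)=E\rho(e(Z))$, and (3.1) reads

$$L(u+\eta,g(u))\le\min\{R_0,\ L(u+\eta,g(v))\},\qquad u<v. \tag{3.2}$$

By Lemma 2.1(b),

$$L(u,g(u))\le L(u,g(v)),\qquad u<v. \tag{3.3}$$

Lemma 2.3, with $A=(-\infty,s]$, now shows that for $s<t$,

$$\Gamma(s,t):=L(t,g(t))-L(s,g(s))-\int_s^t\rho(e(u))f(u)\,du\ \ge0 .$$

As $\Gamma$ is additive over adjacent intervals, for $s'<s<t<t'$ we have

$$\Gamma(s,t)\le\Gamma(s',t')\le R_0-\int_{s'}^{t'}\rho(e(u))f(u)\,du .$$

Letting $s'\to-\infty$ and $t'\to\infty$ gives

$$0\le\Gamma(s,t)\le R_0-R(\theta,\delta), \tag{3.4}$$

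which proves (a).

(b) Suppose that $\eta>0$ and $R(\theta,\delta)=R_0$. Then $\Gamma\equiv0$ by (3.4). We reach a contradiction in three steps.

*Step 1: $g$ is continuous.* Suppose $k'=g(u_0-)>k=g(u_0+)$. By (3.2) and (F1), $L(u_0+\eta,k')\le L(u_0+\eta,k)<\infty$. Lemma 2.1(b) gives $L(u_0,k')<L(u_0,k)$. But $\Gamma(s,t)\to L(u_0,k)-L(u_0,k')$ as $s\uparrow u_0$ and $t\downarrow u_0$, contrary to $\Gamma\equiv0$.

*Step 2: $g$ is constant near each $u_0$ with $e(u_0)\ne0$.* If $e(u_0)<0$, choose $s<u_0<t$ with $t+g(s)<0$. On $[s,t]$ we have $\rho(e(u))\le\rho(u+g(t))$, so

$$0=\Gamma(s,t)\ge L(s,g(t))-L(s,g(s)).$$

The right side is positive unless $g(s)=g(t)$.

If $e(u_0)>0$, choose $s<u_0<t<s+\eta$ with $s+g(t)>0$. Put $J=(t,s+\eta]$ and $A=(-\infty,s]\cup J$. For $s\le u<v\le t$, the set $A_u$ is obtained from $(-\infty,u+\eta]$ by deleting a subset of $(s,\infty)$, on which $\rho(\cdot+g(u))\ge\rho(\cdot+g(v))$. Hence (3.2) implies $L(A_u,g(u))\le L(A_u,g(v))$. Lemma 2.3 yields

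$$0=\Gamma(s,t)\ge L(J,g(s))-L(J,g(t)).$$

Again the right side is positive unless $g(s)=g(t)$.

*Step 3.* The continuous function $e$ has slope one on each component of $\{e\ne0\}$, so no component is bounded. Its zero set $I$ is therefore an interval, which has positive length because $g$ is not constant.

If $\sup I=-k$ is finite, then $e(u)=u+k$ for $u\ge-k$, while $u+k<e(u)\le0$ for $u<-k$. Letting $u\to\infty$ in (3.2) gives $r(k)\le R_0$. Hence $R(\theta,\delta)<r(k)\le R_0$.

If $\sup I=\infty$, then $e\le0$ everywhere and $g(u)=-u$ for large $u$. By (3.2) and (F2), $\rho(-\infty)\le R_0$. Hence $R(\theta,\delta)<\rho(-\infty)\le R_0$.

Both cases contradict $R(\theta,\delta)=R_0$. ∎

Write $V(t)=\inf_kL(t,k)$, so that $V(x-a)=L(x-a,c_U(x))$. Let $k_\infty=\lim_{x\to\infty}\max\{c_U(x),c_0\}$.

COROLLARY 3.1. *Let $f$ be any density and $\rho$ any bowl-shaped loss for which $\delta_0$ and $\delta_U$ exist.*

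(a) *$R(\theta,\delta_U)\le R_0$ for all $\theta\ge a$. Under* (S), *the inequality is strict for all $\theta>a$.*

(b) *$X+k_\infty$ is an MRE estimator, and*

$$\int_a^\infty\{R_0-R(\theta,\delta_U)\}\,d\theta\ \ge\ \int_{-\infty}^\infty\{L(t,k_\infty)-V(t)\}\,dt. \tag{3.5}$$

*Thus the inequality in* (a) *is strict on a set of positive measure, unless some MRE estimator is itself generalized Bayes for the truncated prior.*

(c) *If $\rho$ is continuous, then $R(a,\delta_U)=R_0$.*

PROOF. Take $a=0$.

(a) The function $c_U$ is nonincreasing by Lemma 2.2 and satisfies (3.1) by its definition. It is not constant, since $c_U(x)\ge-x$.

(b) For $x_1<x_2$, use (3.4) with $s=x_1-\theta$ and $t=x_2-\theta$. Dropping the term $L(s,g(t))-L(s,g(s))$, which is nonnegative by (3.3), we obtain

$$R_0-R(\theta,\delta_U)\ge\int_{x_1}^{x_2}\{\rho(x-\theta+c_U(x_2))-\rho(x-\theta+c_U(x))\}f(x-\theta)\,dx .$$

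Integrate over $\theta\ge0$. Fubini's theorem applies because $V(x)\le L(x,c_U(x_2))\le R_0$ for $x\le x_2$. With $k=\max\{c_U(x_2),c_0\}$, (2.1) gives

$$\int_0^\infty\{R_0-R(\theta,\delta_U)\}\,d\theta\ge\int_{x_1}^{x_2}\{L(x,k)-V(x)\}\,dx .$$

Let $x_1\to-\infty$ and $x_2\to\infty$, and use Fatou's lemma to get (3.5). Since $L(x_2,k)\le R_0$, (F2) shows that $r(k_\infty)=R_0$.

(c) For a partition of $[s,t]$ we have $V(t_j)\le V(t_{j-1})+L((t_{j-1},t_j],c_U(t_{j-1}))$. Summing and using bounded convergence,

$$V(t)-V(s)\le\int_s^t\rho(u+c_U(u))f(u)\,du\le R(0,\delta_U).$$

Here $V(s)\le L(s,c_0)\to0$ as $s\to-\infty$, and $V(t)\to R_0$ as $t\to\infty$ by (F2). Together with (a), this gives (c). ∎

*Remark 3.1.* The exception in (b) does not arise if $f>0$ a.e. and $\rho$ is not constant on $(-\infty,0)$. Nor does it arise if $\rho$ is strictly bowl-shaped and every MRE estimator can fall below $a$ with positive probability. In both cases, projection onto $\Theta$ strictly lowers the posterior loss of any MRE estimator on an interval of values of $x$.

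*Remark 3.2.* By Lemma 2.1(b), condition (3.1) holds for $c=c_U\circ\tau$ whenever $\tau$ is nondecreasing and $\tau(x)\ge x$. This includes the Bayes estimators for uniform priors on larger half-intervals.

If $\rho$ is convex, so is $L(t,\cdot)$. If $f$ is log-concave, $L(t,\cdot)$ is quasi-convex by the variation diminishing property (Karlin (1968)). In either case $L(x-a,\cdot)$ is nonincreasing to the left of $c_U(x)$, so every nonincreasing $c$ with $c_0\le c\le c_U$ satisfies (3.1). This recovers the sufficient condition $h\le h_U$ in Theorem 3.1 of Marchand and Strawderman (2005). For general $(f,\rho)$ that condition is no longer sufficient, as the next example shows.

*Example 3.1.* Let $a=0$ and $\rho(y)=|y|^{1/2}$. Let $f$ spread mass $1/3$ uniformly on $[0,\epsilon]$ and mass $2/3$ uniformly on $[1,1+\epsilon]$. Take $c_0$ to be the smallest minimizer of $r$. Then $c_U(x)=c_0$ for large $x$, so $c_U\ge c_0$. As $\epsilon\to0$, we have $c_0\to-1$ and $R_0\to1/3$. Also $c_U(1+2\epsilon/5)\to0$, because $4/15<1/3$.

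Let $c$ equal $-1/2$ up to $1+\epsilon/3$, equal $c_0$ from $1+2\epsilon/5$ on, and be linear in between. For small $\epsilon$, $c$ is nonincreasing and $c_0\le c\le c_U$. Yet the risk of $X+c(X)$ at $\theta=0$ is at least $\frac59\cdot2^{-1/2}+o(1)$, which exceeds $R_0$ for small $\epsilon$.

*Remark 3.3 (samples).* Let $(X_1,\dots,X_n)$ have any joint density $f(x_1-\theta,\dots,x_n-\theta)$. Put $X=X_n$ and $Y=(X_1-X_n,\dots,X_{n-1}-X_n)$. The law of $Y$ is free of $\theta$. Given $Y=y$, we have a one-observation problem with some density $f_y$, and $\delta_0$ and $\delta_U$ are the estimators of that problem. We assume that they exist for almost all $y$, and that $\delta_0$ has finite overall risk, again denoted by $R_0$.

The estimator $\delta_U$ is jointly measurable. Indeed, $\rho$ is an increasing limit of bounded continuous functions. The minimum of the posterior loss over a compact interval is the limit of the corresponding minima, and so is measurable in $(x,y)$. These minima determine the smallest minimizer.

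Since nothing is required of $f_y$, conditioning on $Y$ proves (1.1) for every such sample. The inequality is strict for $\theta>a$ if (S) holds for the joint density.

*Example 3.2.* Take $\rho(y)=1[|y|>w]$. For any location family and sample size, Cauchy samples included, the interval $[\delta_U-w,\delta_U+w]$ of largest posterior probability has coverage, at every $\theta\ge a$, at least that of the best equivariant interval of the same width. The results also apply to losses such as $\min(y^2,1)$, $1-e^{-y^2}$ and $|y|^q$ with $q<1$. Taking logarithms gives the corresponding statements for a lower-bounded scale parameter of positive observations.

## 4. Minimaxity and admissibility of $\delta_U$

In this section $\Theta=[a,\infty)$, and the theorems concern the samples of Remark 3.3. That the minimax risk equals $R_0$ is known in nearly the present generality (Marchand and Strawderman (2005, 2012)). To cover our assumptions exactly, we recall the argument of Girshick and Savage (1951), adapted to restricted parameters by Kubokawa (2004).

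THEOREM 4.1. *For any density and any bowl-shaped loss for which $\delta_0$ and $\delta_U$ exist, $\delta_U$ is minimax on $[a,\infty)$.*

PROOF. Take $a=0$. For one observation, any estimator $\delta$ and $m>2t>0$,

$$\frac1m\int_0^mR(\theta,\delta)\,d\theta=\frac1m\int L([x-m,x],\delta(x)-x)\,dx\ge\Big(1-\frac{2t}m\Big)\inf_kL([-t,t],k).$$

Apply this given $Y$ and take expectations. Let $m\to\infty$ and then $t\to\infty$. By (F2) and monotone convergence, $\sup_{\theta\ge0}R(\theta,\delta)\ge R_0$. Now use (1.1). ∎

For admissibility we use the method of Blyth (1951), together with (3.5). We call $\delta_0$ *unique* if, in almost every conditional problem, $r(k)>r(c_0)$ for all $k\in[-\infty,\infty)$ other than $c_0$. The requirement at $k=-\infty$ follows from the others when $\rho(-\infty)=\sup\rho$.

Consider first one observation, with $a=0$. Put

$$\pi_m(\theta)=(1-\theta/m)_+\,1[\theta\ge0],\qquad L_m(x,k)=E[\rho(Z+k)\pi_m(x-Z)],$$

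$$B_m(\delta)=\int\{L_m(x,\delta(x)-x)-\inf_kL_m(x,k)\}\,dx .$$

Then $B_m(\delta)\ge0$, and it differs from $\int R(\theta,\delta)\pi_m(\theta)\,d\theta$ by a finite constant not depending on $\delta$.

LEMMA 4.1. *Suppose that $a=c_0=0$, that $\delta_0$ is unique, and that $M=E[|Z|\rho(\lambda Z)]<\infty$, where $\lambda=1+\epsilon$ and $0<\epsilon\le1$. Then $B_m(\delta_U)\le4M/\epsilon$ for all $m$, and $B_m(\delta_U)\to0$ as $m\to\infty$.*

PROOF. *Step 1.* Put $\gamma(t)=L(t,0)-V(t)$. We claim that

$$\gamma(t)\le E[\rho(\lambda Z);\ |Z|\ge\epsilon|t|]. \tag{4.1}$$

For $t\le0$, use $\gamma(t)\le L(t,0)$. For $t>0$, by (2.1) only $k\ge0$ need be considered in $V(t)$. If $0\le k\le\epsilon t$, then

$$L(t,0)\le r(0)\le r(k)\le L(t,k)+E[\rho(\lambda Z);Z>t].$$

If $k>\epsilon t$, then $L(t,\epsilon t)\le L(t,k)+E[\rho(Z);Z<-\epsilon t]$. These two bounds give (4.1), and hence $\int\gamma\le2M/\epsilon$. By reflection, the same integral bound holds for

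$$\tilde\gamma(t)=L([t,\infty),0)-\inf_kL([t,\infty),k).$$

*Step 2.* Since $\pi_m=m^{-1}\int_0^m1_{[0,l]}\,dl$, we have

$$L_m(x,0)-L_m(x,k)=\frac1m\int_0^mH\,dl,\qquad H=\int_{x-l}^x\{\rho(u)-\rho(u+k)\}f(u)\,du .$$

For $k>0$, the integrand of $H$ is nonnegative to the left of some $u^*$ and nonpositive to its right. If $u^*\le x-l$, then $H\le0$. Otherwise, extending the integral to $-\infty$ can only increase it. In both cases $H\le\gamma(x)$. By reflection, $H\le\tilde\gamma(x-l)$ for $k\le0$.

In minimizing $L_m(x,\cdot)$ we may assume $k\ge-x$. Define $Q_m(x)=0$ for $x<0$, and

$$Q_m(x)=\sup_{-x\le k\le0}\{L_m(x,0)-L_m(x,k)\},\qquad x\ge0 .$$

The bounds on $H$ give

$$B_m(\delta_0)\le\int\gamma+\int Q_m,\qquad\int Q_m\le\int\tilde\gamma. \tag{4.2}$$

By Corollary 3.1(a), $B_m(\delta_U)\le B_m(\delta_0)\le4M/\epsilon$.

*Step 3: $\int Q_m\to0$.* First, by dominated convergence,

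$$\int_m^\infty Q_m\le\int_m^\infty L_m(x,0)\,dx\le E[\rho(Z)\,|Z|\min(1,|Z|/m)]\to0 .$$

Next let $0\le x\le m$ and $-x\le k\le0$. For $u\le x$ we have $\pi_m(x-u)=(m-x+u)_+/m$, and for $u>x$ we have $\rho(u)\ge\rho(u+k)$. Hence $Q_m(x)\le\Psi(m-x)/m$, where

$$\Psi(s)=\sup_{k\le0}E[\{\rho(Z)-\rho(Z+k)\}(s+Z)_+].$$

As $0\le\Psi(s)\le sR_0+M$, it suffices to prove that $\Psi(s)\to0$ as $s\to\infty$.

Let $s_j\to\infty$. Choose $k_j\le0$ at which the expectation, say $\psi_j$, is at least $\max\{0,\Psi(s_j)-1/j\}$. From $\psi_j\ge0$,

$$E[\rho(Z+k_j)(1+Z/s_j)_+]\le R_0+M/s_j .$$

By Fatou's lemma, every limit point $k\in[-\infty,0]$ of $(k_j)$ has $r(k)\le R_0$. Uniqueness gives $k_j\to0$. When $|k_j|\le1$, $\rho(u+k_j)$ is at most $\rho(\lambda u)$ for $|u|\ge1/\epsilon$, and is uniformly bounded for $|u|<1/\epsilon$. Using $(s+u)_+=s+\max(u,-s)$, we get

$$\begin{aligned}\psi_j&=s_j\{R_0-r(k_j)\}+E[\{\rho(Z)-\rho(Z+k_j)\}\max(Z,-s_j)]\\&\le E[\,|Z|\,|\rho(Z)-\rho(Z+k_j)|\,].\end{aligned}$$

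This tends to $0$ by dominated convergence, since $\rho$ is continuous almost everywhere.

*Step 4.* By uniqueness, $k_\infty=0$. We have

$$B_m(\delta_U)=B_m(\delta_0)-\int\{R_0-R(\theta,\delta_U)\}\pi_m(\theta)\,d\theta .$$

By (4.2) and Step 3, $\limsup B_m(\delta_0)\le\int\gamma$. By monotone convergence and (3.5), the last integral has a limit which is at least $\int\gamma$. Hence $B_m(\delta_U)\to0$. ∎

THEOREM 4.2. *Let $\rho$ be bowl-shaped. Suppose that $\delta_0$ and $\delta_U$ exist, that $\delta_0$ is unique, and that*

$$E_0[\,|\delta_0|\,\rho(\lambda\delta_0)\,]<\infty\qquad\text{for some }\lambda>1. \tag{4.3}$$

*If $R(\theta,\delta)\le R(\theta,\delta_U)$ for all $\theta\ge a$, then equality holds for almost all $\theta$, and $\delta$ minimizes the posterior loss almost everywhere. Consequently $\delta_U$ is admissible whenever the Bayes estimate is almost surely unique, in particular under* (S) *or for strictly convex $\rho$.*

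PROOF. We may take $a=0$ and $\lambda\le2$. Replacing $X$ by $\delta_0$, we may also take $c_0=0$ in each conditional problem. A superscript $Y$ indicates the quantities of that problem. Lemma 4.1, (4.3) and dominated convergence give $EB_m^Y(\delta_U)\to0$. Now

$$EB_m^Y(\delta)+\int\{R(\theta,\delta_U)-R(\theta,\delta)\}\pi_m(\theta)\,d\theta=EB_m^Y(\delta_U),$$

and both terms on the left are nonnegative. The second is nondecreasing in $m$, so it vanishes for all $m$. This gives equality of the risks for almost all $\theta$. The first term is at least

$$E\int\{L_m^Y(x,\delta(x,Y)-x)-L_m^Y(x,\delta_U(x,Y)-x)\}_+\,dx .$$

Since $L^Y_m\uparrow L^Y$, Fatou's lemma shows that $L^Y(x,\delta(x,Y)-x)=V^Y(x)$ almost everywhere. If the Bayes estimate is almost surely unique, then $\delta=\delta_U$ almost surely under every $\theta\ge0$, and the risks coincide. Uniqueness under (S) is Lemma 2.2. ∎

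For $\rho(y)=|y|^q$, condition (4.3) is $E_0|\delta_0|^{q+1}<\infty$. For bounded $\rho$, it follows from $E_0|\delta_0|<\infty$. Perng (1970) and Fox (1981) showed that the extra moment cannot be dispensed with for $\delta_0$ in the unrestricted problem. Here a single observation provides an example.

*Example 4.1.* Let $a=0$, $\rho(y)=|y|^q$ and $f(u)=\alpha|u|^{-1-\alpha}1[u\le-1]$, where $1<q<\alpha<q+1$. Both estimators are unique by strict convexity. We show that $\delta_U$ is inadmissible.

By scaling, $\delta_U(x)=\kappa|x|$ for $x\le-1$, where $\kappa>0$ solves $\int_0^\infty\rho'(\kappa-t)(1+t)^{-1-\alpha}dt=0$. For $z>0$ put

$$\psi(z)=\int_0^\infty\frac{|zv-1|^q}{(1+v)^{1+\alpha}}\,dv=\int_0^\infty\frac{|z-t|^q\,t^{\alpha-q-1}}{(1+t)^{1+\alpha}}\,dt .$$

Since $t^{\alpha-q-1}$ is strictly decreasing,

$$\psi'(\kappa)=\int_0^\infty\rho'(\kappa-t)\,\frac{t^{\alpha-q-1}-\kappa^{\alpha-q-1}}{(1+t)^{1+\alpha}}\,dt>0 .$$

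Choose $\kappa'\in(0,\kappa)$ with $\psi(\kappa')<\psi(\kappa)$. Let $\delta(x)=\kappa'|x|$ for $x\le-1$, and $\delta=\delta_U$ elsewhere. For $\theta>0$,

$$R(\theta,\delta)-R(\theta,\delta_U)=\alpha\theta^{q-\alpha}\int_{1/\theta}^\infty\frac{|\kappa'v-1|^q-|\kappa v-1|^q}{(1+v)^{1+\alpha}}\,dv .$$

The integrand is positive for $0<v<2/(\kappa+\kappa')$ and negative afterwards, and its integral over $(0,\infty)$ is negative. So the risk difference is negative for every $\theta>0$. It is negative at $\theta=0$ because $\kappa'<\kappa$.

As $\alpha$ can be arbitrarily close to $q+1$, the factor $|\delta_0|$ in (4.3) cannot be replaced by $|\delta_0|^\beta$ for any $\beta<1$. In particular, a finite variance does not ensure admissibility under squared error.

## 5. The case of the parameter space $\Theta=[a,b]$

The two-sided problem splits into two one-sided ones. Write $c^+=\max(c,c_0)$ and $c^-=\min(c,c_0)$.

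THEOREM 5.1. *Let $f$ be any density and $\rho$ any bowl-shaped loss for which $\delta_0$ exists. Let $\delta(x)=x+c(x)$, where $c$ is nonincreasing and, for every $x$,*

(i) *$L(x-a,c(x))\le L(x-a,k)$ whenever $c_0\le k<c(x)$;*

(ii) *$L([x-b,\infty),c(x))\le L([x-b,\infty),k)$ whenever $c(x)<k\le c_0$.*

*Then $R(\theta,\delta)\le R_0$ on $[a,b]$. Under* (S), *the inequality is strict on $(a,b]$ if $c^+$ is not constant, and on $[a,b)$ if $c^-$ is not constant.*

PROOF. Put $\delta^\pm(x)=x+c^\pm(x)$. At each $x$, the values $c^+(x)$ and $c^-(x)$ are $c(x)$ and $c_0$ in some order. Therefore

$$R(\theta,\delta)+R_0=R(\theta,\delta^+)+R(\theta,\delta^-). \tag{5.1}$$

The function $c^+$ satisfies (3.1). If $c(x)>c_0$, this follows from (i), because $c_0\le c^+(x')\le c(x)$ and $L(x-a,c_0)\le R_0$. If $c(x)\le c_0$, then $c^+(x)=c^+(x')=c_0$. So Theorem 3.1 applies to $\delta^+$ on $[a,\infty)$.

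After replacing $X$, $\theta$ and $\rho(y)$ by $-X$, $-\theta$ and $\rho(-y)$, condition (ii) shows in the same way that it applies to $\delta^-$ on $(-\infty,b]$. All the assertions now follow from (5.1). ∎

COROLLARY 5.1. *For any density and any bowl-shaped loss for which $\delta_0$ exists, the Bayes estimator $\delta_U$ for the uniform prior on $[a,b]$ satisfies* (1.1). *The inequality is strict on a set of positive measure unless $\delta_0$ is itself Bayes for this prior. Under* (S), *it is strict on all of $[a,b]$. The same holds for samples.*

PROOF. By Lemma 2.2, $c_U$ is nonincreasing. Let $k<c_U(x)$. By definition,

$$L([x-b,x-a],c_U(x))\le L([x-b,x-a],k).$$

For $u<x-b$ we have $u+k<u+c_U(x)<0$, so $\rho(u+c_U(x))\le\rho(u+k)$. Adding these contributions gives (i), and (ii) is symmetric.

Since $a-x\le c_U(x)\le b-x$, neither $c_U^+$ nor $c_U^-$ is constant. If the two risks agree almost everywhere on $[a,b]$, then $\delta_0$ attains the finite Bayes risk and is Bayes. For samples, condition on $Y$. ∎

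## 6. Necessity of the conditions on the loss and on the parameter space

We return to one observation and no longer assume bowl shape. Call $\rho$ *regular* if it is continuous, $\rho(0)=0<\rho(y)$ for $y\ne0$, and $\rho(y)\to\sup\rho\le\infty$ as $|y|\to\infty$.

Let $\Theta$ be a Borel set of positive measure. A Bayes estimator is now any estimator that minimizes $\int_\Theta\rho(d-\theta)f(x-\theta)\,d\theta$ over $d\in\mathbb R$ for almost all $x$. For regular $\rho$ and compactly supported $f$, Bayes and MRE estimators exist. We say that $(\rho,\Theta)$ *fails* if there are a compactly supported $C^\infty$ density and a point $\theta\in\Theta$ at which every Bayes estimator has risk greater than $R_0$.

Call a point *inside* if $\Theta$ has Lebesgue density $1$ there, and *outside* if it has density $0$. Almost every point of $\Theta$ is inside, and almost every other point is outside.

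LEMMA 6.1. *Let $\rho$ be regular. Let $\theta\in\Theta$ and distinct $u_1,u_2,u_3$ be such that every point $\theta+u_i-u_j$ is inside or outside. Put $N_i=\{j:\theta+u_i-u_j\text{ is inside}\}$, and suppose that $N_1=\{1,2\}$ and $N_2=N_3=N\supseteq\{2,3\}$. Then $(\rho,\Theta)$ fails under either of the following conditions:*

(i) *$\rho(u_1-u_2)>\rho(u_1-u_3)$;*

(ii) *$N=\{1,2,3\}$ and $\rho(u_3-u_2)>\rho(u_3-u_1)$.*

PROOF. For $p\in(0,\infty)^3$ and nonempty $G\subseteq\{1,2,3\}$, let

$$\ell_G(k)=\sum_{j\in G}p_j\rho(u_j+k).$$

Denote its minimum by $v_G(p)$, and its nonempty compact set of minimizers by $K_G$. If $i\in G$ and $k\in K_G$, then $p_i\rho(u_i+k)\le\ell_G(-u_i)$. By regularity,

$$K_G\text{ shrinks to }\{-u_i\}\quad\text{as } p_j/p_i\to0\text{ for all }j\in G\setminus\{i\}. \tag{6.1}$$

Each $v_G$ is concave and positively homogeneous. Call $p$ *generic* if all the $v_G$ are differentiable at $p$. The generic points form a cone of full measure. At a generic point,

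$$\rho(u_i+k)=\partial v_G/\partial p_i\qquad\text{for all } i\in G,\ k\in K_G, \tag{6.2}$$

because $\ell_G(k)$, as a function of $p$, is a linear majorant of $v_G$ that touches it there.

*Step 1.* We find a generic $p$ such that

$$\rho(u_1+k')>\rho(u_1+k)\qquad\text{for all }k'\in K_{12},\ k\in K_N. \tag{6.3}$$

Under (i), by (6.1), it suffices to take $p_1/p_2$ and $p_2/p_3$ small.

Under (ii), let $p=(t,1,\epsilon)$. By (6.1) and Fubini's theorem, we can fix a small $\epsilon$ such that $v_{23}>\epsilon\rho(u_3-u_1)$ and $p$ is generic for almost all $t$. Consider the locally Lipschitz function $\phi(t)=v_{12}-v_{123}$ on $(0,\infty)$. As $t\to0$, we have $v_{12}\to0$, while $v_{123}\ge v_{23}$. As $t\to\infty$, (6.1) gives $\liminf v_{12}\ge\rho(u_2-u_1)$, while

$$v_{123}\le\ell_{123}(-u_1)=\rho(u_2-u_1)+\epsilon\rho(u_3-u_1).$$

Hence

$$\limsup_{t\to0}\phi(t)\le-v_{23}<-\epsilon\rho(u_3-u_1)\le\liminf_{t\to\infty}\phi(t).$$

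So $\phi'(t)>0$ at some generic point, and by (6.2) this is (6.3).

*Step 2.* Normalize this $p$ to have sum one. Let $W$ have a $C^\infty$ density supported in $[-1,1]$. Let $f_\sigma$ be the mixture, with weights $p_j$, of the densities of $u_j+\sigma W$. At $x=\theta+u_i+\sigma w$, where $|w|\le1$, the posterior loss of $x+k$ is proportional to

$$\sum_jp_j\,E\big[\rho(u_j+\sigma W+k)\,1_\Theta(\theta+u_i-u_j+\sigma(w-W))\big]. \tag{6.4}$$

Take any sequence $\sigma\to0$ and any corresponding Bayes estimators $\delta_\sigma$. The indicator in (6.4) tends in probability to $1[j\in N_i]$. Thus (6.4) tends to $\ell_{N_i}(k)$ along corrections $k_\sigma\to k\in\mathbb R$. Along $|k_\sigma|\to\infty$, its lower limit is at least $(\sup\rho)\sum_{j\in N_i}p_j>v_{N_i}$. Consequently, for almost every $w$, the corrections $\delta_\sigma(x)-x$ are bounded and have all their limit points in $K_{N_i}$.

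Fix $k'\in K_{12}$ and $k\in K_N$. Fatou's lemma, (6.2) and (6.3) give

$$\liminf R(\theta,\delta_\sigma)\ge p_1\rho(u_1+k')+\ell_{23}(k)>\ell_{123}(k).$$

The right side is the limit of the risk of the equivariant estimator $X+k$, and that risk is at least the MRE risk under $f_\sigma$. As the sequence and the estimators were arbitrary, every Bayes estimator has risk above the MRE risk at $\theta$ once $\sigma$ is small. ∎

THEOREM 6.1. *Let $\rho$ be regular.*

(a) *The pair $(\rho,[a,\infty))$ fails if and only if $\rho$ is not bowl-shaped.*

(b) *Let $\rho$ be strictly bowl-shaped. If $\Theta$ is an interval, bounded or not, then $(\rho,\Theta)$ does not fail. If $\Theta$ does not coincide with an interval up to a null set, then it fails.*

PROOF. The statements that a pair does not fail follow from Corollaries 3.1 and 5.1 and reflection, the case $\Theta=\mathbb R$ being trivial.

(a) Take $a=0$. If $u_1<u_2<u_3$ and

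$$\max(u_2-u_1,\,u_3-u_2)<\theta<u_3-u_1,$$

then $N_1=\{1,2\}$ and $N_2=N_3=\{1,2,3\}$. If $\rho$ is not bowl-shaped, there are $0<s<t$ with $\rho(-s)>\rho(-t)$ or $\rho(s)>\rho(t)$. In the first case apply Lemma 6.1(i) with $(u_1,u_2,u_3)=(0,s,t)$. In the second apply Lemma 6.1(ii) with $(u_1,u_2,u_3)=(-t,-s,0)$.

(b) If $\Theta$ is not an interval up to a null set, there are $z_0<z<z_1$ with $z_0,z_1$ inside and $z$ outside. Fix $z'\in(z_0,z)$. The set $A=\Theta\cap(z_0-1,z')$ has positive measure. So does the set of $w$ with $|w|<z-z'$ for which $z+w$ is outside and $z_1+w$ is inside. Fix such a $w$ for which every point $z+w+s(z_1-z)$, with $s$ rational, is inside or outside.

Let $\eta=(z_1-z)/j$, where $j$ is a positive integer. Moving from $z+w$ to $z_1+w$ in steps of length $\eta$, we find $y=y_j$ such that $y-\eta$ is outside, $y$ is inside, and $z'<y-\eta<y\le z_1+w$.

The $y_j$ are bounded, and translation is continuous in $L^1$ on bounded sets. Hence, as $j\to\infty$, all $\theta\in A$ except a set whose measure tends to $0$ have the following two properties:

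- $\theta$, $\theta-\eta$ and $\theta+\eta$ are inside;
- $2\theta-y$ and $2\theta-y+\eta$ are both inside or both outside.

Fix a large $j$ and such a $\theta$, and put $(u_1,u_2,u_3)=(0,\ \theta-y,\ \theta-y+\eta)$. Then $\theta+u_1-u_2=y$ and $\theta+u_1-u_3=y-\eta$, so $N_1=\{1,2\}$. The two properties give $N_2=N_3\supseteq\{2,3\}$. Finally $u_1-u_2>u_1-u_3>0$, so Lemma 6.1(i) applies. ∎
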